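\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{A One-Invariant Proof of the PMOC Service Curve for Ring Networks with Cyclic Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pay Multiplexing Only at Convergence points (PMOC) theorem of Amari and Mifdaoui gives an end-to-end service curve for a flow in a ring under arbitrary multiplexing. It assumes strict rate-latency nodes, a positive left-over rate, and leaky-bucket bounds on the interfering flows where they join the path. The known proofs trace a chain of backlogged periods back along the whole path, telescope a sum over nodes and flows, and then eliminate the lengths of the periods. We prove the theorem, under the same assumptions, with one scalar invariant. Each flow carries a quantity that we call its slack. The total slack grows by at most a burst when a flow joins, grows by at most a latency term across a node, and does not grow when a flow leaves. These increments add up to the PMOC formula. The same argument gives the versions for non-preemptive Fixed Priority multiplexing and for multiple-ring networks.
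\end{abstract}

\begin{IEEEkeywords}
Network Calculus, Ring, Cyclic dependencies, Arbitrary Multiplexing, Service curve, Invariant
\end{IEEEkeywords}

\section{Introduction}

Real-time networks are often wired as rings, since a ring provides redundancy with little cabling. Certifying such a network calls for worst-case delay bounds. Network Calculus \cite{LBT} derives them from a service curve offered to each \textit{flow of interest (f.o.i)}.

A good service curve must not charge the burst of an interfering flow at every node it shares with the f.o.i. On a ring, moreover, an interfering flow can leave the path of the f.o.i and meet it again. Amari and Mifdaoui \cite[Th.~4]{AM} showed that, for strict rate-latency nodes and leaky-bucket flows, one burst per meeting is enough. They named this principle Pay Multiplexing Only at Convergence points (PMOC).

Their proof treats all the nodes of the path at once, as do the earlier and later proofs of the related Pay Multiplexing Only Once (PMOO) formula \cite{SZM,BGLT,BNS}. Our contribution is a proof that handles one node at a time. The formulas themselves are those of \cite{AM}.
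\begin{itemize}
\item First, we prove the PMOC theorem (Th.~\ref{th:ring}) by an induction that passes a single number from each node to the next. It uses only the definitions of arrival and service curves.
\item Second, we deduce the service curves for non-preemptive Fixed Priority (FP) multiplexing (Cor.~\ref{cor:fp}) and for multiple-ring networks (Cor.~\ref{cor:multi}).
\end{itemize}
As in \cite{AM}, these statements need a positive left-over rate and take the bursts at the convergence points as given. Computing those bursts is a separate step of the PMOC method, which we do not revisit.

Sections \ref{sec:background} and \ref{sec:model} fix the definitions and the model. Section \ref{sec:conventional} reviews the existing proofs and the ideas we borrow. Section \ref{sec:pmoc} explains the invariant and states the theorem, and Section \ref{sec:multi} treats multiple rings. The complete proof is in the Appendix.

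\section{Network Calculus Background}
\label{sec:background}

We recall three definitions from \cite{LBT}.

\subsection{Traffic Model}

A cumulative function counts the data of a flow that pass a given point during $[0,t[$. As usual, it is non-decreasing, left-continuous and null at $0$. The Cumulative Arrival Function (CAF) $A$ and the Cumulative Departure Function (CDF) $D$ of a flow in a system satisfy $D\le A$.

\begin{Definition}[Leaky-bucket constraint]
The function $A$ is $(\sigma,\rho)$-constrained if $A(t)\le A(u)+\sigma+\rho(t-u)$ for all $0\le u\le t$.
\end{Definition}

\subsection{Node Model}

We write $[x]^+=\max(x,0)$, and $\beta_{R,T}(t)=[R(t-T)]^+$ for the rate-latency curve.

\begin{Definition}[Service curve]
\label{def:sc}
A system offers the service curve $\beta$ to a flow if, for all $t\ge0$,
\[ D(t)\ge\inf_{0\le u\le t}\{A(u)+\beta(t-u)\}. \]
\end{Definition}

\begin{Definition}[Strict service curve]
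Let $A=\sum_iA_i$ and $D=\sum_iD_i$ be the aggregate CAF and CDF of a node. The node has the strict service curve $\beta$ if $D(t)-D(s)\ge\beta(t-s)$ whenever $A>D$ throughout $]s,t]$.
\end{Definition}

We use strictness in the following form: for every $t\ge0$ there is an $s\in[0,t]$ such that
\begin{equation}
\label{eq:node}
D_i(s)=A_i(s)\ \text{ for every flow } i,\qquad\text{and}\qquad \sum_i\bigl(D_i(t)-D_i(s)\bigr)\ge\beta(t-s).
\end{equation}
Indeed, take $s=\sup\{u\le t: A(u)=D(u)\}$. Left-continuity gives $A(s)=D(s)$, and this equality holds flow by flow because $D_i\le A_i$.

\section{System Model}
\label{sec:model}

We work in the model of \cite{AM}. Superscripts refer to nodes and subscripts to flows.
\begin{itemize}
\item The network is a unidirectional ring of $M$ nodes, where a node stands for an output port. Node $k$ has the strict service curve $\beta^k=\beta_{R^k,T^k}$ and may serve its flows in any order (arbitrary multiplexing).

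\item There are finitely many flows. The path $\mathbb{P}_i$ of flow $i$ consists of $h_i\le M$ consecutive nodes, the first of which is $i.ft$. We write $i\ni k$ when $k\in\mathbb{P}_i$, and $A_i^k$, $D_i^k$ for the CAF and CDF of $i$ at $k$. The CDF at one node of the path is the CAF at the next.

\item We fix a f.o.i $f$ and its subpath $\mathbb{P}_f(n)$ through its first $n\le h_f$ nodes, which we label $1,\dots,n$. Thus $f.ft=1$. The other flows crossing at least one of these nodes form the set $\mathbb{K}_f(n)$ of interfering flows.

\item A flow $i\ni k$ \textit{joins} the subpath at node $k\le n$ if $k=1$, or if $i$ does not enter $k$ directly from $k-1$. In particular, $f$ joins at node $1$ only. The nodes where an interfering flow $i$ joins are its \textit{convergence points}, and they form the set $conv(i,f,n)$.

\item At each convergence point $k$ of $i$, the function $A_i^k$ is $(\sigma_i^{k\ominus1},\rho_i)$-constrained. Here $k\ominus1$ is the predecessor of $k$ on the path of $i$; for $k=i.ft$ it is the source, denoted $0$. No arrival constraint on $f$ is needed.

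\item The interfering rate at node $k$ and the total burst joining at node $k$ are
\[ \rho^k=\sum_{i\ni k,\ i\ne f}\rho_i,\qquad\qquad b^k=\sum_{i\ne f:\ k\in conv(i,f,n)}\sigma_i^{k\ominus1}. \]
We assume $\rho^k<R^k$ for $k\le n$, because the PMOC formula divides by the left-over rate. When $\rho_f>0$, this follows from the condition $\sum_{i\ni k}\rho_i\le R^k$ imposed in \cite{AM}.
\end{itemize}

\section{Conventional Proof Methods and Limitations}
\label{sec:conventional}

\subsection{Chain of Backlogged Periods}

The PMOO service curve for tandems is due to Schmitt, Zdarsky and Martinovic \cite{SZM} and to Bouillard, Gaujal, Lagrange and Thierry \cite{BGLT}. The most concise proof we know is that of Bouillard, Nikolaus and Schmitt \cite[Th.~6]{BNS}, written for trees in discrete time. Reaching the PMOC formula by this method takes five steps:
\begin{enumerate}
\item cut the interfering flows into subflows, so that the subpath becomes a tandem;
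\item construct instants $t_0\le\dots\le t_n$, where $t_{k-1}$ starts the backlogged period of node $k$ at $t_k$;
\item add the $n$ service inequalities, exchange the sums over nodes and flows, and telescope along each subflow;
\item go along the chain again to show that the service left to $f$ is non-negative;
\item insert the arrival and service curves, and bound the result uniformly in $t_1,\dots,t_{n-1}$.
\end{enumerate}
The proof in \cite{AM} is of this kind, with three categories of interfering flows in the first step. Bouillard \cite{B18} also cuts cyclic networks, and then applies an exact but more elaborate analysis of trees.

\subsection{Backlog-based Invariants}

Our argument draws on three older ideas. Parekh and Gallager \cite{PG} follow, at a single server, the backlog of a flow plus the tokens left in its bucket. Our slack is a variant of this quantity, and its property (b) in the Appendix corresponds to their balance inequality. Andrews et al.\ \cite{AQT} prove that greedy protocols are stable on a ring by an induction along the ring, which bounds the number of packets that still need a given link. Finally, measuring a flow against a constant-rate reference, whatever its arrivals, is the idea behind Virtual Clock \cite{Zhang}.

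\subsection{Discussion}

Tokens plus backlog are not quite enough for the theorem. They lead to the affine curve $R(t-T)$ in place of $[R(t-T)]^+$, and a curve with negative values does not by itself bound the delay (see \cite[Sec.~3.1]{B26}). We therefore add one restriction, namely the condition $E(u)\le y$ in Eq.~(\ref{eq:slack}). With it, the same quantity expresses both the arrival constraint of an interfering flow and the service curve of the f.o.i.

Like the chain method, we apply Eq.~(\ref{eq:node}) once per node, and unrolling our induction would visit the same instants. The chain method also covers general curves, whereas our invariant is tailored to the leaky-bucket and rate-latency curves of the PMOC theorem.

\textbf{\textit{In that setting, one definition and one induction step replace the five steps above. No transformed network, telescoping double sum, separate non-negativity argument or optimization over intermediate instants is needed.}}

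\section{Pay Multiplexing Only at Convergence Points}
\label{sec:pmoc}

We first explain the invariant on an example, and then state the result.

\subsection{Illustrative Example}

Give $f$ the left-over rate $R=\min_{k\le n}(R^k-\rho^k)$. Suppose, for this illustration only, that $f$ sends exactly $Rt$ and that every interfering flow joins with its full allowance $\sigma+\rho t$. The \textit{slack} of a flow at a point of the subpath is then the amount of its data that has joined but has not yet passed that point. Consider the largest value over time of the total slack at a point, and move the point downstream.
\begin{itemize}
\item A flow that joins adds at most its burst.
\item Node $k$ adds at most $(R+\rho^k)T^k$. Slack accrues there at rate $R+\rho^k\le R^k$, and a backlogged node keeps up with this rate after its latency.
\item A flow that leaves removes a non-negative amount.
\end{itemize}

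Take the four-node ring of \cite{AM}, with f.o.i $f_1$ on the path $(1,2,3)$ and flows $f_2$, $f_3$, $f_4$ on the paths $(2)$, $(3,4,1)$, $(4,1)$. The increments are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Node & Interfering flows that join & Added on joining & Added by the node\\
\hline
1 & $f_3$, $f_4$ & $\sigma_3^4+\sigma_4^4$ & $(R+\rho_3+\rho_4)T^1$\\
2 & $f_2$ & $\sigma_2^0$ & $(R+\rho_2)T^2$\\
3 & $f_3$ & $\sigma_3^0$ & $(R+\rho_3)T^3$\\
\hline
\end{tabular}
\end{center}
Write their sum as $RT$. After node $3$, the slack $Rt-D_{f_1}^3(t)$ of the f.o.i is at most $RT$, so $D_{f_1}^3(t)\ge R(t-T)$. The cyclic dependency through $f_3$ needs no special treatment.

For general arrivals, allowance that a flow left unused must not count as slack. The definition in the Appendix ensures this by letting each flow restart its allowance at a past instant.

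\subsection{Service Curve for a Flow of Interest}

\begin{Theorem}[Service curve in ring networks under arbitrary multiplexing \cite{AM}]
\label{th:ring}
Consider a ring as in Sec.~\ref{sec:model}, with strict rate-latency nodes, leaky-bucket constraints at the convergence points and $\rho^k<R^k$ for $k\le n$. The subpath $\mathbb{P}_f(n)$ offers to $f$ the service curve $\beta_{R,T}$, where
\begin{subequations}
\begin{align}
R&=\min_{1\le k\le n}\,(R^k-\rho^k),\label{eq:R}\\
T&=\sum_{k=1}^nT^k+\frac1R\sum_{i\in\mathbb{K}_f(n)}\Bigl(\sigma_i^0\,1_{\{i.ft\in\mathbb{P}_f(n)\}}+\sigma_i^{f.ft\ominus1}\,1_{\{i\ni f.ft,\ i.ft\ne f.ft\}}+\rho_i\sum_{k\in\mathbb{P}_f(n)\cap\mathbb{P}_i}T^k\Bigr).\label{eq:T}
\end{align}
\end{subequations}
\end{Theorem}

On a ring, an interfering flow can join only at its own first node or at $f.ft$. The two indicators list these cases, so Eq.~(\ref{eq:T}) says that
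\begin{equation}
\label{eq:RT}
RT=\sum_{k=1}^n\bigl(b^k+(R+\rho^k)T^k\bigr).
\end{equation}
The Appendix proves the theorem in this form. In \cite{AM} the first indicator is written $1_{\{f\ni i.ft\}}$. Reading it on the full path of $f$ can only increase $T$, so that reading is covered too.

We turn to non-preemptive FP multiplexing. Let $H$ consist of $f$ and the flows of equal or higher priority, and let $L^k\ge0$ bound the packet lengths of the remaining flows at node $k$. Under this policy, while $H$ is backlogged, the node sends no data from outside $H$ except to finish one packet already started.

\begin{Corollary}[Service curve in ring networks under FP multiplexing]
\label{cor:fp}
Under non-preemptive FP multiplexing, Th.~\ref{th:ring} holds with only the flows of $H$ counted in its assumptions and formulas, and with each $T^k$ replaced by $T^k+L^k/R^k$.
\end{Corollary}

\begin{proof}
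If $H$ is backlogged at node $k$ throughout $]s,t]$, the node sends at least $\beta^k(t-s)$, of which at most $L^k$ is from outside $H$. So $H$ receives the strict service curve $[\beta^k-L^k]^+=\beta_{R^k,\,T^k+L^k/R^k}$. Apply Th.~\ref{th:ring} to the flows of $H$.
\end{proof}

This reduction is the one used in \cite{AM}. Taking for $L^k$ the largest packet of equal or lower priority gives \cite[Cor.~2]{AM}.

\section{Generalization to Multiple-Ring Networks}
\label{sec:multi}

We keep the assumptions of Sec.~\ref{sec:model}, except that each path may now be any fixed sequence of distinct nodes. This includes the multiple-ring networks of \cite{AM}. An interfering flow may then have any number of convergence points.

\begin{Corollary}[Service curve in multiple-ring networks]
\label{cor:multi}
In this model, under arbitrary multiplexing, $\mathbb{P}_f(n)$ offers to $f$ the service curve $\beta_{R,T}$, with $R$ given by Eq.~(\ref{eq:R}) and
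\[
T=\sum_{k=1}^nT^k+\frac1R\sum_{i\in\mathbb{K}_f(n)}\Bigl(\sum_{k\in conv(i,f,n)}\sigma_i^{k\ominus1}+\rho_i\sum_{k\in\mathbb{P}_f(n)\cap\mathbb{P}_i}T^k\Bigr).
\]
Under non-preemptive FP multiplexing, the same holds with the substitutions of Cor.~\ref{cor:fp}.
\end{Corollary}

\begin{proof}
The formula is again Eq.~(\ref{eq:RT}). Neither the Appendix nor the proof of Cor.~\ref{cor:fp} uses the ring topology.
\end{proof}

This recovers \cite[Cors.~5 and 6]{AM}.

\section{Conclusion}

For strict rate-latency nodes and leaky-bucket interference, the PMOC service curve follows from one bound on the total slack, carried from node to node. Each term of the latency formula is one increment of this bound. The rest of the network, cyclic or not, enters only through the flows that join the path.

\appendix[Proof of Theorem \ref{th:ring}]

\begin{proof}
\textit{The slack.} Let flow $i$ cross node $k\le n$. Let $j\le k$ be the last node at which it joins, and put $E=A_i^j$. The flow goes straight through $j,\dots,k$, so $D_i^k\le E$. Put $(\sigma,r)=(\sigma_i^{j\ominus1},\rho_i)$ if $i\ne f$, and $(\sigma,r)=(0,R)$ if $i=f$. For $t,y\ge0$, define
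\begin{equation}
\label{eq:slack}
S_i^k(t,y)=\inf\bigl\{\,E(u)+\sigma+r(t-u)-y\ :\ 0\le u\le t,\ E(u)\le y\,\bigr\}.
\end{equation}
This is finite, since $u=0$ is allowed and every term is at least $-y$. We have:
\begin{itemize}
\item[(a)] $S_i^k(t,E(t))\le\sigma$, by taking $u=t$;
\item[(b)] $S_i^k(t,y)\le S_i^k(s,x)+r(t-s)-(y-x)$ for $s\le t$ and $x\le y$, since every $u$ allowed for $(s,x)$ is allowed for $(t,y)$;
\item[(c)] $S_i^k(t,D_i^k(t))\ge0$ for $i\ne f$, since $E(u)+\sigma+r(t-u)\ge E(t)\ge D_i^k(t)$.
\end{itemize}

\textit{The invariant.} Let $c^0=0$ and $c^k=c^{k-1}+b^k+(R+\rho^k)T^k$. We show by induction on $k=1,\dots,n$ that
\begin{equation}
\label{eq:inv}
\sum_{i\ni k}S_i^k\bigl(t,D_i^k(t)\bigr)\le c^k\qquad\text{for all } t\ge0.
\end{equation}

At the input of node $k$, at any time $s$,
\begin{equation}
\label{eq:in}
\sum_{i\ni k}S_i^k\bigl(s,A_i^k(s)\bigr)\le c^{k-1}+b^k.
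\end{equation}
Indeed, the flows that join at $k$ contribute at most $b^k$ by (a), and for $k=1$ there are no others. For $k>1$, the others include $f$ and have $S_i^k=S_i^{k-1}$ and $A_i^k=D_i^{k-1}$. They contribute at most $c^{k-1}$ by Eq.~(\ref{eq:inv}) at node $k-1$, whose remaining terms are non-negative by (c).

Now fix $t$, and take $s$ as in Eq.~(\ref{eq:node}) for node $k$. Apply (b) to each flow $i\ni k$, with $x=A_i^k(s)=D_i^k(s)$ and $y=D_i^k(t)$. With Eqs.~(\ref{eq:node}) and (\ref{eq:in}), this gives
\[
\sum_{i\ni k}S_i^k\bigl(t,D_i^k(t)\bigr)\ \le\ c^{k-1}+b^k+(R+\rho^k)(t-s)-R^k[t-s-T^k]^+\ \le\ c^k,
\]
where the last inequality holds because $R^k\ge R+\rho^k$. This proves Eq.~(\ref{eq:inv}).

\textit{The service curve.} By Eq.~(\ref{eq:inv}), (c) and Eq.~(\ref{eq:RT}), we have $S_f^n(t,D_f^n(t))\le c^n=RT$. By Eq.~(\ref{eq:slack}), for every $\varepsilon>0$ there is thus a $u\in[0,t]$ with
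\[
D_f^n(t)\ge A_f^1(u)\qquad\text{and}\qquad D_f^n(t)\ge A_f^1(u)+R(t-u-T)-\varepsilon.
\]
Hence $D_f^n(t)\ge\inf_{0\le u\le t}\{A_f^1(u)+\beta_{R,T}(t-u)\}$, as Def.~\ref{def:sc} requires.
\end{proof}

\end{document}
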